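\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Agg}{\mathsf{Agg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bst}{\beta^{\star}}

\title{Which Divergences Can Be Boosted?\\ A Threshold Theorem for Vector-Valued Prediction}
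\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting for vector-valued prediction has so far been justified one divergence at a time. We characterize when it is possible for an arbitrary loss. A weak learner comes within tolerance $\eps$ of the target on an $\alpha$ fraction of the data, and the booster may enlarge the tolerance by a finite factor. We prove that every loss has a \emph{boosting number} $\kappa\in\{1,2,\dots,\infty\}$ such that arbitrarily small error is attainable exactly when $\alpha>1-1/\kappa$. Whether $\kappa\le k$ depends only on ensembles of $k+1$ equally weighted predictions. We then classify three standard families. For a sum of convex scalar losses, the optimal enlargement either stays bounded as $\alpha\downarrow1/2$ or equals $\alpha/(2\alpha-1)$ up to rounding. For an $f$-divergence whose generator behaves like a power near $1$, the optimal dimension-free enlargement at small tolerances is bounded, of order $1/(2\alpha-1)$, or infinite, according to explicit conditions on the tails of $f$. For a Bregman divergence, an inequality between Jensen gaps determines $\kappa$, and every integer $\kappa\ge2$ occurs.
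\end{abstract}

\section{Introduction}

Boosting converts a learner that is right slightly more often than chance into one that is almost always right. For binary labels its scope is known exactly: accuracy above $1/2$ can be amplified, and accuracy $1/2$ cannot \citep{schapire1990,freund1997}. The method was later carried to real-valued targets \citep{kegl2003}, and sharp thresholds were found for finite label sets \citep{brukhim2023,bressan2025}. Recently, \citet{qian2026} treated vector-valued targets. They call a divergence $(\alpha,\beta)$-stable if the geometric median of an ensemble is $\beta\eps$-close to every target that is $\eps$-close to an $\alpha$ fraction of the ensemble. They show that this suffices for boosting, and they examine five divergences. Section~\ref{sec:related} reviews these lines of work.

In this paper we ask which losses can be boosted by any method, and how accurate the weak learner has to be. We assume no symmetry, convexity or triangle inequality. One might expect the critical accuracy to be an arbitrary real number that depends on ensembles of every size. Our main theorem shows that it is always one of
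\[
0,\quad \tfrac12,\quad \tfrac23,\quad \tfrac34,\quad \dots,\quad 1,
\]
and that small ensembles determine it. For example, a loss can be boosted from every majority exactly when three predictions can be combined into one that is close, with high probability, to each target that was close to two of them.

We then turn to the standard families: sums of scalar losses, $f$-divergences and Bregman divergences. Closely related losses can behave very differently. At small tolerances, $\KL$ and reverse $\KL$ can each be boosted from accuracy $1/2+\gamma$ with an absolute constant enlargement, while their sum requires enlargement of order $1/\gamma$. The divergence of the $d$-class exponential loss cannot be boosted from accuracy $1-1/d$ with any enlargement. From any higher accuracy it needs no enlargement at all.

\paragraph{Contributions.}
The results fall into two groups.
\begin{itemize}
\item \textbf{A characterization for arbitrary losses.}
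\begin{itemize}
\item Boosting is possible exactly above $1-1/\kappa$, and at this threshold the weak accuracy cannot be improved by any fixed amount (Theorem~\ref{thm:threshold}). The translation into PAC learning needs only a compactness assumption (Corollary~\ref{cor:learning}).
\item If $k+1$ predictions can be combined without failure at enlargement $b$, then error $\delta$ is attainable at enlargement $O((\log(1/\delta))^{\log_2b})$. This exponent is optimal (Theorem~\ref{thm:price}).
\end{itemize}
\item \textbf{Classification of the standard families.}
\begin{itemize}
\item Multi-output losses obey a dichotomy: the enlargement is bounded in the edge $\gamma$, or it is $\Omega(1/\gamma)$. For convex scalar losses in the second case, the trimmed mean is exactly optimal at the levels $N/(2N-1)$ (Theorem~\ref{thm:sum}).
\item $f$-divergences obey a trichotomy (Theorem~\ref{thm:f}). One parameter-free rule, the normalized coordinatewise median, boosts every divergence in the classification that any rule can boost. The bounds involve neither the dimension nor a density ratio.
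\item A Bregman divergence has $\kappa\le k$ exactly when the Jensen gap of $k+1$ points is controlled by those of their $k$-element subsets (Theorem~\ref{thm:bregman}).
\end{itemize}
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} describes earlier work and the ideas we take from it. Section~\ref{sec:prelim} defines learnability and stability for general aggregation rules. Section~\ref{sec:algorithm} introduces the boosting number and the algorithm. Section~\ref{sec:main} proves the threshold theorem and its consequences for learning, and Section~\ref{sec:specific} contains the three classifications.

\section{Related Work}
\label{sec:related}

\paragraph{Median aggregation.}
The closest work is \citet{qian2026}, from which we take the exceedance formulation and the notion of stability. Their guarantee for total variation loses a factor linear in the dimension. Their guarantee for $\KL$ needs a bounded density ratio and a level above $2/3$, and their negative results concern the geometric median alone. For metrics and norms, dimension-free aggregation is known from robust estimation \citep{minsker2015,hsu2016}, by arguments that rest on the triangle inequality. Coordinatewise medians and trimmed means have been analyzed under squared Euclidean loss in distributed learning \citep{allouah2023}. Combining median boosting with sample compression is due to \citet{hanneke2019}.

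\paragraph{Thresholds for weak learning.}
\citet{bressan2025} characterize boosting for cost-sensitive losses on finite label sets through values of zero-sum games, and \citet{bressan2026} study adaptive algorithms. Our Proposition~\ref{prop:equiv} follows this game-theoretic approach, with different tolerances for the weak and strong learners. If no enlargement is allowed, a union bound expresses the threshold through the Helly number of the balls. That description fails once the tolerance may grow. For instance, any $k$ vertices of the simplex $\Delta_d$ are within $\KL$ divergence $\log k$ of a common prediction, whereas all $d$ vertices need $\log d$. Thus $\KL$ has no dimension-free approximate Helly property, although its boosting number is $2$.

\paragraph{Formulas of threshold gates.}
Our gates are approximate, randomized versions of the near-unanimity operations of universal algebra. The induction in Lemma~\ref{lem:formula} is classical \citep{baker1975,cohen2013}, as is error reduction by recursion \citep{valiant1984,schapire1990}. \citet{kozachinskiy2020} construct shallow formulas of such gates. Our lower bounds use quorum systems \citep{naor1998} and the fact that odd graphs have induced matchings on more than half of their vertices \citep[see][]{lehner2020}.

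\section{Preliminaries}
\label{sec:prelim}

A \emph{loss} is any function $D:\cZ\times\cY\to[0,\infty]$ of a target $z$ and a prediction $y$. Write $B_r(z)=\{y:D(z,y)\le r\}$, and call $y$ and $z$ \emph{$r$-close} if $y\in B_r(z)$. An \emph{ensemble} is a finitely supported probability measure $\eta$ on $\cY$. The \emph{coverage} of a finite nonempty set $S\subseteq\cZ$ is
\begin{equation}
\label{eq:cov}
\cov_r(S)=\max_{\eta}\min_{z\in S}\eta(B_r(z))=\min_{\pi}\max_{y\in\cY}\pi\{z:y\in B_r(z)\},
\end{equation}
where $\pi$ ranges over distributions on $S$. The equality is the finite minimax theorem, since predictions cut out only finitely many subsets of $S$.

\begin{definition}[Stability]
\label{def:stable}
Let $\alpha\in(0,1)$, $\beta\ge1$ and $\delta\in[0,1)$. The loss is \emph{$(\alpha,\beta,\delta)$-stable at tolerance $\eps$} if, for every finite $S$,
\[
\cov_\eps(S)\ge\alpha\quad\Longrightarrow\quad\cov_{\beta\eps}(S)\ge1-\delta .
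\]
The \emph{optimal enlargement} $\bst(\alpha,\delta)\in[1,\infty]$ is the infimum of the $\beta$ for which this holds at every $\eps>0$.
\end{definition}

The function $\bst$ is nonincreasing in both arguments, and $\bst(\alpha,0)=\sup_{\delta>0}\bst(\alpha,\delta)$. Applying the definition twice gives, for $\delta'\in(0,1)$,
\begin{equation}
\label{eq:chain}
\bst(\alpha,\delta)\le\bst(\alpha,\delta')\,\bst(1-\delta',\delta).
\end{equation}
We regard a family of losses indexed by dimension as a single loss on the disjoint union, with value $\infty$ between different members. For $\alpha>1/2$, the union is stable exactly when all members are stable with the same parameters. Statements about families are therefore dimension-free.

A loss is \emph{regular} if $\cY$ is a locally compact separable metric space and all balls of finite radius are compact. Finite losses, norms on $\R^d$ and $f$-divergences on simplices are regular. We use regularity only to pass between stability and learning.

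Let $\cX$ be countable. A \emph{predictor} $h$ assigns to each $x\in\cX$ a Borel probability measure $h(x)$ on $\cY$. Given a target function $h^\star:\cX\to\cZ$ and a distribution $P$ on $\cX$, its \emph{accuracy at tolerance $\eps$} is the probability that $y\sim h(x)$ is $\eps$-close to $h^\star(x)$, where $x\sim P$.

\begin{definition}[Learnability]
A class $\cF\subseteq\cZ^{\cX}$ is \emph{$(\alpha,\eps)$-learnable} if there are an integer $m$ and a map from samples to predictors with the following property. For every $h^\star\in\cF$ and every $P$, the output on $m$ independent examples $(x,h^\star(x))$ has expected accuracy at least $\alpha$ at tolerance $\eps$.
\end{definition}

\section{Boosting with Near-Unanimity Gates}
\label{sec:algorithm}

\subsection{Gates and the Boosting Number}

The smallest aggregation task has $k+1$ inputs, at most one of which is wrong. We call a solution to this task a gate.

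\begin{definition}[Boosting number]
\label{def:kappa}
For $k\ge1$ and $\delta\in[0,1)$, let $b_k(\delta)$ be the infimum of the $b\ge1$ with the following property. For every $\eps>0$, every $y_0,\dots,y_k\in\cY$, and every finite set $S$ of targets that are each $\eps$-close to $y_i$ for at least $k$ indices $i$,
\[
\cov_{b\eps}(S)\ge1-\delta .
\]
The \emph{boosting number} $\kappa$ is the least $k$ such that $b_k(\delta)<\infty$ for all $\delta>0$. If there is no such $k$, then $\kappa=\infty$.
\end{definition}

Ignoring an input shows that $b_{k+1}\le b_k$. A \emph{formula} on $T$ inputs is a rooted tree whose internal nodes, the gates, have $k+1$ children and whose leaves carry labels in $[T]$. Given a set $F\subseteq[T]$, a leaf \emph{fails} if its label is in $F$, and a gate fails if at least two of its children fail. The formula \emph{tolerates} $F$ if its root does not fail.

\begin{lemma}
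\label{lem:formula}
For all $k,T\ge1$, some formula tolerates every $F$ with $|F|<T/k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
We show by induction on its size that every family of such sets is tolerated by one formula. At most $k$ of the sets cannot cover $[T]$, so in that case a single leaf suffices. Otherwise choose distinct members $F_0,\dots,F_k$, and let $\Phi_i$ tolerate all members except possibly $F_i$. Each member makes at most one $\Phi_i$ fail. A gate with children $\Phi_0,\dots,\Phi_k$ therefore tolerates the whole family.
\end{proof}

\subsection{The Algorithm}

An \emph{$(\alpha,\beta,\delta)$-rule at tolerance $\eps$} is a map $\Agg$ on Borel probability measures such that, for all $\nu$ and $z$,
\[
\nu(B_\eps(z))\ge\alpha\quad\Longrightarrow\quad\Agg(\nu)(B_{\beta\eps}(z))\ge1-\delta .
\]
For a regular loss, such a rule exists exactly when Definition~\ref{def:stable} holds, and it can be taken deterministic when $\delta=0$ (Lemma~\ref{lem:compact}). The condition of \citet{qian2026} corresponds to $\delta=0$ with the geometric median as the rule. Algorithm~\ref{alg} combines an arbitrary rule with standard exponential reweighting.

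\begin{algorithm}[ht]
\caption{Boosting with an aggregation rule}
\label{alg}
\begin{algorithmic}[1]
\Require Sample $(x_i,z_i)_{i=1}^n$, tolerance $\eps$, level $\alpha$, edge $\zeta$, rounds $T$, rule $\Agg$.
\State Let $w_1$ be uniform on $[n]$.
\For{$t=1,\dots,T$}
\State Obtain $h_t$ with $\sum_iw_t(i)a_t(i)\ge\alpha+\zeta$, where $a_t(i)=h_t(x_i)(B_\eps(z_i))$.
\State $w_{t+1}(i)\propto w_t(i)\exp(-4\zeta a_t(i))$.
\EndFor
\State Output $x\mapsto\Agg(\bar h(x))$, where $\bar h=\frac1T\sum_th_t$.
\end{algorithmic}
\end{algorithm}

\section{The Threshold Theorem and Boosting Guarantee}
\label{sec:main}

We now state the main result, with the convention $1/\infty=0$.

\begin{theorem}[Threshold theorem]
\label{thm:threshold}
Let $D$ be any loss, with boosting number $\kappa$.
\begin{enumerate}
\item $\bst(\alpha,\delta)<\infty$ for all $\delta>0$ if and only if $\alpha>1-1/\kappa$.
\item If $2\le\kappa<\infty$, then $\bst(1-1/\kappa,\delta)=\infty$ for every $\delta<1/\kappa$.
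\item The set $\{\alpha:\bst(\alpha,0)<\infty\}$ is either empty or equal to $(1-1/\kappa,1)$.
\end{enumerate}
\end{theorem}

By (i) and (ii), the level $1-1/\kappa$ plays the part that $1/2$ plays in binary classification. Part (iii) concerns enlargements that do not depend on the final error. If one exists at a single level, however close to $1$, then one exists at every level above the threshold. The proof evaluates a formula with randomized gates and lets the tolerance grow with the height.

\begin{lemma}
\label{lem:compose}
Let $\alpha=1-1/k+\gamma$ with $\gamma>0$. Suppose a formula on $T$ inputs has depth $L$ and $G$ gates, and tolerates every $F$ with $|F|<T/k$. If $e^{-2\gamma^2T}+G\delta'\le\delta$ and $b_k(\delta')<\infty$, then $\bst(\alpha,\delta)\le b_k(\delta')^L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Fix $b>b_k(\delta')$, and let $\eta$ witness $\cov_\eps(S)\ge\alpha$. Draw $y_1,\dots,y_T$ independently from $\eta$, place $y_t$ at the leaves labeled $t$, and evaluate the gates from the bottom up. At a gate of height $j$, let $S'\subseteq S$ consist of the targets that are $b^{j-1}\eps$-close to at least $k$ of its inputs. The gate outputs a fresh sample from an ensemble witnessing $\cov_{b^j\eps}(S')\ge1-\delta'$. If $S'$ is empty, it outputs its first input. The output of the root has a finitely supported law.

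Fix $z\in S$ and put $F=\{t:y_t\notin B_\eps(z)\}$. By Hoeffding's inequality, $|F|<T/k$ except with probability $e^{-2\gamma^2T}$. Except with further probability $G\delta'$, every gate with $z\in S'$ outputs a point of $B_{b^j\eps}(z)$, where $j$ is its height. On these two events, induction shows that every node of height $j$ that does not fail under $F$ holds a point of $B_{b^j\eps}(z)$. The root does not fail, so $\cov_{b^L\eps}(S)\ge1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose $\alpha>1-1/\kappa$ and $\delta>0$. Take $k=\kappa$, choose $T$ with $e^{-2\gamma^2T}\le\delta/2$, and take the formula of Lemma~\ref{lem:formula}. Then choose $\delta'>0$ with $G\delta'\le\delta/2$. Lemma~\ref{lem:compose} gives $\bst(\alpha,\delta)<\infty$.

Suppose instead that $\alpha\le1-1/\kappa$. Then some $k$ with $1\le k<\kappa$ satisfies $\alpha\le k/(k+1)$. The uniform ensemble on $y_0,\dots,y_k$ shows that $\bst(\alpha,\delta)\ge b_k(\delta)$, and the right side is infinite for some $\delta>0$. This proves (i).

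For (ii), suppose $\bst(1-1/\kappa,\delta')<\infty$ for some $\delta'<1/\kappa$, which we may take positive. By (i) at level $1-\delta'$ and \eqref{eq:chain}, $\bst(1-1/\kappa,\delta)$ is finite for all $\delta>0$. This contradicts (i).

For (iii), the set is contained in $(1-1/\kappa,1)$ by (i). If it contains $\alpha_0$, then $\bst(\alpha,0)\le\bst(\alpha,1-\alpha_0)\bst(\alpha_0,0)$, which is finite for every $\alpha>1-1/\kappa$.
\end{proof}

The next result determines how fast the enlargement can grow when the gates never fail.

\begin{theorem}[The price of small error]
\label{thm:price}
Let $b>1$.
\begin{enumerate}
\item If $b_k(0)\le b$ and $\alpha>1-1/k$, then $\bst(\alpha,\delta)\le C(\log(1/\delta))^{\log_2b}$ for all $\delta\in(0,1/4]$, where $C$ depends only on $\alpha$, $k$ and $b$.
\item There is a regular loss with $b_2(0)\le b$ such that, for all $\alpha>1/2$ and $\delta\in(0,1/2)$,
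\[
\bst(\alpha,\delta)\ge\left(\frac{\log((1-\delta)/\delta)}{\log(\alpha/(1-\alpha))}\right)^{\log_2b}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For (i), let $K=\binom{k+1}{2}$. Applying one gate to $k+1$ independent samples from an ensemble gives $\bst(1-p,Kp^2)\le b$ for $0<p\le1/(2K)$. Put $p_j=2^{-2^j}/K$, so that $p_{j+1}=Kp_j^2$. By \eqref{eq:chain}, $\bst(\alpha,p_j)\le b^j\bst(\alpha,p_0)$. Lemmas~\ref{lem:formula} and~\ref{lem:compose}, with $\delta'=0$, bound $\bst(\alpha,p_0)$ in terms of $\alpha,k,b$. Now take $j=\lceil\log_2\log_2(1/\delta)\rceil$.

For (ii), it suffices to treat $b=2$ and raise the loss to the power $\log_2b$. We use a family of finite losses indexed by $T$. A target is a set $A\subseteq[T]$. A prediction is a family $\cQ$ of nonempty, pairwise intersecting subsets of $[T]$. The loss is
\[
D(A,\cQ)=\min\{|Q|:Q\in\cQ,\ Q\subseteq A\},\qquad\min\emptyset=\infty .
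\]
Given $\cQ_0,\cQ_1,\cQ_2$, form all unions $Q\cup Q'$ with $Q\in\cQ_i$, $Q'\in\cQ_j$ and $i\ne j$. Any two such unions use a common index, so they intersect. This gate shows that $b_2(0)\le2$.

Suppose $D$ is $(\alpha,\beta,\delta)$-stable at tolerance $1$. Let $S$ consist of all sets of size $a=\lceil\alpha T\rceil$. The uniform ensemble on the families $\{\{t\}\}$ gives $\cov_1(S)\ge\alpha$. By \eqref{eq:cov}, there is a family $\cQ$ such that a uniform $A\in S$ contains a member of $\cQ$ of size at most $\beta$ with probability at least $1-\delta$. Let $A'$ be a uniform subset of $A$ of size $T-a$. As $T\to\infty$, it retains that member with probability at least $((1-\alpha)/\alpha-o(1))^\beta$. When it does, $[T]\setminus A'$ contains no member of $\cQ$. Since $[T]\setminus A'$ is also uniform in $S$, we obtain $\delta\ge(1-\delta)((1-\alpha)/\alpha)^\beta$ in the limit.
\end{proof}

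\citet{qian2026} suggest that stability probably cannot be reduced to ensembles of a fixed size. For general rules, the two theorems make this precise. Ensembles of fixed size determine the threshold. They do not guarantee a constant enlargement, since the loss in (ii) has a gate that never fails and yet has $\bst(\alpha,0)=\infty$ at every level.

When a deterministic gate is given explicitly, the rule in (i) is explicit too. It evaluates $O_{\alpha,k}((\log(1/\delta))^{\log_2(k+1)})$ gates per prediction. For $T\equiv1\pmod k$, the formula in Lemma~\ref{lem:formula} can be chosen of depth $O(\log T)$ if $k=2$, and $O_k(\log^2T)$ if $k\ge3$ \citep[Theorems 1 and 3]{kozachinskiy2020}. For fixed $b$ and $k$, the constant $C$ is then polynomial or quasipolynomial in $1/\gamma$, respectively.

\subsection{Generalization}

Stability is necessary as well as sufficient for boosting. The lower bound below applies to every learner, whether or not it uses the weak learner as a black box.

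\begin{proposition}
\label{prop:equiv}
Let $D$ be regular.
\begin{enumerate}
\item Suppose $D$ is $(\alpha,\beta,\delta)$-stable at tolerance $\eps$, and $\cF$ is $(\alpha+\zeta,\eps)$-learnable from $m$ examples, where $\zeta>0$. Let $T=\lfloor\log n/(2\zeta^2)\rfloor+1$ and $n>mT$. With probability at least $1-\xi$, Algorithm~\ref{alg} has accuracy at tolerance $\beta\eps$ at least
\[
1-\delta-\frac{mT\log n+\log(1/\xi)}{n-mT}.
\]
\item If $D$ is not $(\alpha,\beta,\delta)$-stable at tolerance $\eps$, then some $(\alpha,\eps)$-learnable class is not $(1-\delta,\beta\eps)$-learnable.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
For (i), apply the weak guarantee to $w_t$. By averaging, some $m$-tuple of training examples yields an admissible $h_t$, and we use such a tuple. Telescoping and Hoeffding's lemma give
\[
\frac1n\sum_i\exp\Bigl(-4\zeta\sum_t(a_t(i)-\alpha)\Bigr)=\prod_t\En_{i\sim w_t}e^{-4\zeta(a_t(i)-\alpha)}\le e^{-2\zeta^2T}<\frac1n .
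\]
Call $x$ \emph{bad} if $\bar h(x)(B_\eps(h^\star(x)))<\alpha$. The display shows that no training point is bad. The predictor $\bar h$ is determined by the examples at a sequence of $mT$ indices. For a fixed sequence, the probability that the bad set has mass above $v$ and misses all other examples is at most $e^{-v(n-mT)}$. A union bound over the $n^{mT}$ sequences bounds the mass of the bad set by the fraction in the statement. At every other $x$, the rule fails with probability at most $\delta$.

For (ii), take $S$ with $\cov_\eps(S)\ge\alpha$ and $v=\cov_{\beta\eps}(S)<1-\delta$, and let $\cF=S^{\mathbb N}$. A constant predictor witnessing the first inequality is a weak learner. Now draw the values of $h^\star$ independently from a prior attaining $v$ in \eqref{eq:cov}, and let $P$ be uniform on $M$ points. On unseen points any learner has expected accuracy at most $v$. With $m$ examples its expected accuracy is thus at most $v+m/M$, which is below $1-\delta$ for large $M$.
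\end{proof}

\begin{corollary}[Weak and strong learnability]
\label{cor:learning}
For a regular loss, $\alpha>1-1/\kappa$ if and only if the following holds. For every $\delta\in(0,1)$ there is $\beta<\infty$ such that, for all $\eps>0$, every $(\alpha,\eps)$-learnable class is $(1-\delta,\beta\eps)$-learnable.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Above the threshold, apply Theorem~\ref{thm:threshold}(i) at a slightly smaller level with error $\delta/2$. Then use Proposition~\ref{prop:equiv}(i) with $\xi=\delta/4$ and large $n$. At or below the threshold, combine Theorem~\ref{thm:threshold}(i) with Proposition~\ref{prop:equiv}(ii).
\end{proof}

\section{Classification Results for Specific Divergences}
\label{sec:specific}

We consider sums of losses first, since the lemmas proved for them are needed again on the simplex. We then treat $f$-divergences and Bregman divergences. Throughout, $\alpha_N=N/(2N-1)$ for $N\ge2$, so that $\alpha_N/(2\alpha_N-1)=N$.

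\subsection{A Dichotomy for Vector-Valued Prediction}

For a base loss $\ell$, let $\ell^\oplus$ be the family $\ell^\oplus(z,y)=\sum_{j=1}^d\ell(z_j,y_j)$, $d\ge1$. Call $\ell$ \emph{convex scalar} if targets and predictions range over a real interval, $\ell(z,\cdot)$ is convex, and $\ell(z,z)=0$.

\begin{definition}[Merging]
A finite-valued loss $\ell$ \emph{merges} if there is $C<\infty$ such that, for all predictions $y,y'$, every target $a$ (the anchor), and every finitely supported distribution $\pi$ on targets,
\begin{equation}
\label{eq:merge}
\inf_g\En_{z\sim\pi}\ell(z,g)\le C\Bigl(\En_{z\sim\pi}\min\{\ell(z,y),\ell(z,y')\}+\ell(a,y)+\ell(a,y')\Bigr).
\end{equation}
\end{definition}

In words, two predictions close to a common target can be replaced by one that is nearly as good as the better of them. Every positive power of a metric merges, with $g=y$. The insensitive loss $(|z-y|-1)_+$ of support vector regression does not: take $a=0$, $y=-1$, $y'=1$ and $\pi$ uniform on $\{-2,2\}$. Scaling these points up shows that $\cosh(z-y)-1$ does not merge either.

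\begin{theorem}[Multi-output dichotomy]
\label{thm:sum}
Let $\ell$ be any finite-valued loss, and let $\bst$ refer to $\ell^\oplus$.
\begin{enumerate}
\item If $\ell$ merges, then $\sup_{\alpha>1/2}\bst(\alpha,\delta)<\infty$ for every $\delta>0$.
\item Otherwise $\bst(\alpha_N,\delta)\ge N(1-2\delta)/(1-\delta)$ for all $N\ge2$ and $\delta\in[0,1/2)$.
\end{enumerate}
If $\ell$ is convex scalar, then (i) also holds for $\delta=0$, and in case (ii)
\[
\Bigl\lfloor\frac{\alpha}{2\alpha-1}\Bigr\rfloor\le\bst(\alpha,0)\le\frac{\alpha}{2\alpha-1}\qquad\text{for all }\alpha>1/2 .
\]
\end{theorem}

We begin with the upper bound. For an ensemble in $\R^d$, let $Q(\tau)$ be the vector of its coordinatewise lower $\tau$-quantiles.

\begin{lemma}[Trimmed mean and median]
\label{lem:trim}
Let $\ell$ be convex scalar, possibly with infinite values, and let $\eta(B_\eps(z))\ge\alpha>1/2$ under $\ell^\oplus$. Then
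\[
\ell^\oplus\Bigl(z,\frac1{2\alpha-1}\int_{1-\alpha}^{\alpha}Q(\tau)\,d\tau\Bigr)\le\frac{\alpha\eps}{2\alpha-1},
\qquad
\ell^\oplus\bigl(z,Q(\tfrac12)\bigr)\le\frac{2\alpha\eps}{2\alpha-1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\eta'\le\eta$ be a measure of mass $\alpha$ supported on $B_\eps(z)$. Fix a coordinate $j$ and $v\ge0$. The set $\{y_j:\ell(z_j,y_j)>v\}$ consists of a left ray and a right ray, of $\eta$-masses $L$ and $R$. The set of $\tau\in[1-\alpha,\alpha]$ with $\ell(z_j,Q_j(\tau))>v$ has length at most
\[
(L-1+\alpha)_++(R-1+\alpha)_+\le(L+R-1+\alpha)_+\le\eta'\{y:\ell(z_j,y_j)>v\}.
\]
Integrating over $v$ and summing over $j$ gives $\int_{1-\alpha}^\alpha\ell^\oplus(z,Q(\tau))\,d\tau\le\alpha\eps$. Jensen's inequality yields the first bound. For the second, in each coordinate we have $\ell(z_j,Q_j(\tau))\ge\ell(z_j,Q_j(1/2))$ throughout one of the two halves of $[1-\alpha,\alpha]$.
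\end{proof}

For $\ell_1$, the second bound is that of \citet{minsker2015}. The lower bound $d$ that \citet{qian2026} state for the $\ell_1$ median should accordingly be read for $\alpha$ near $1/2$; their example requires $2\alpha-1<1/(d-1)$.

The next lemma turns a failure to merge into the lower bound of the theorem.

\begin{lemma}[Odd-graph construction]
\label{lem:odd}
Fix $N\ge2$ and $\delta\in[0,1/2)$. Let $\cA$ be the family of $N$-subsets of $[2N-1]$, and let $E=\{(A,A')\in\cA^2:|A\cap A'|=1\}$. Let $\ell$ be any loss, $U,V$ finitely supported random targets, $a$ a target, and $y,y',y''$ predictions. Suppose that
\begin{gather*}
\rho=\inf_g\En[\ell(U,g)+\ell(V,g)]>0,\qquad\rho'=\En[\ell(U,y'')+\ell(V,y'')]<\infty,\\
\max\{\En\ell(U,y),\ \En\ell(V,y'),\ \ell(a,y),\ \ell(a,y')\}\le\theta<\infty .
\end{gather*}
If $\eps_0>\rho'+|E|\theta$ and $0<r<N\rho(1-2\delta)/(1-\delta)$, then there are $M$ and a finite set $S$ of targets in dimension $|E|M$ with
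\[
\cov_{M\eps_0}(S)\ge\alpha_N,\qquad\cov_{Mr}(S)<1-\delta .
\]
The targets have entries among $a$ and the values of $U,V$. The first inequality is witnessed by predictions with entries in $\{y,y',y''\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:odd}]
For each $t\in A$, exactly one $A'\in\cA$ has $A\cap A'=\{t\}$. Thus $E$ is the set of oriented edges of an $N$-regular graph, and $A\cup A'=[2N-1]$ on every edge.

\emph{Step 1: the ensemble.} Index the coordinates by $(e,m)\in E\times[M]$. For $A\in\cA$, let $Z^A$ have independent entries. Its entry at $(e,m)$ is a copy of $U$ if $e$ starts at $A$, a copy of $V$ if $e$ ends at $A$, and $a$ otherwise. For $t\in[2N-1]$, define the prediction $y^t$ on the coordinates of $e=(A,A')$ by
\[
y^t_{e,m}=\begin{cases}y,&t\in A\setminus A',\\ y',&t\in A'\setminus A,\\ y'',&t\in A\cap A'.\end{cases}
\]
Let $t\in A$. The two orientations of the edge with $A\cap A'=\{t\}$ contribute $M\rho'$ to $\En\ell^\oplus(Z^A,y^t)$. Every other coordinate contributes at most $\theta$. By the law of large numbers, $Z^A$ is $M\eps_0$-close to all $y^t$ with $t\in A$, with probability $1-o(1)$ as $M\to\infty$. Let $S$ collect these outcomes over all $A$. The uniform ensemble on the $y^t$ gives $\cov_{M\eps_0}(S)\ge\alpha_N$.

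\emph{Step 2: counting edges.} Let $\bar\ell=\min\{\ell,K\}$, where $K$ is $\rho$ divided by the smallest atom of $U$ or $V$. Then $\En[\bar\ell(U,g)+\bar\ell(V,g)]\ge\rho$ for every $g$, because a truncated atom alone contributes $\rho$. Fix $r'$ with $r<r'<N\rho(1-2\delta)/(1-\delta)$. For an arbitrary prediction $g$ in dimension $|E|M$, put
\[
L_A=\tfrac1M\En\bar\ell^\oplus(Z^A,g),\qquad W=\{A:L_A\le r'\},\qquad u=|W|/|\cA| .
\]
By regularity of the graph, at least $N(2u-1)|\cA|$ oriented edges have both ends in $W$. Each contributes at least $\rho$ to $\sum_{A\in W}L_A$. Hence $ur'\ge N(2u-1)\rho$, that is,
\[
u\le u_0:=\frac{N\rho}{2N\rho-r'}<1-\delta .
\]

\emph{Step 3: the prior.} For $A\notin W$, Chebyshev's inequality applied to $\bar\ell^\oplus$ gives
\[
\Pr\{\ell^\oplus(Z^A,g)\le Mr\}\le\frac{|E|K^2}{M(r'-r)^2},
\]
uniformly in $g$. Draw $A$ uniformly and condition $Z^A$ on lying in $S$. Under this prior, every $g$ is $Mr$-close to the target with probability at most $u_0+o(1)$. The claim follows from \eqref{eq:cov} for large $M$.
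\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
For (i), write $D=\ell^\oplus$ and $\Lambda=3C+1$, and let $\eta$ witness $\cov_\eps(S)>1/2$. Apply the minimax theorem to \eqref{eq:merge} in each of the $d$ coordinates, with slack $\eps/d$, and sum. For any predictions $y,y'$ and any anchor $a$, this gives a finitely supported random \emph{merge} $g$ with
\[
\En D(z,g)\le C\bigl(\min\{D(z,y),D(z,y')\}+D(a,y)+D(a,y')\bigr)+\eps\qquad\text{for all }z\in S .
\]

Fix $z_0\in S$. We first replace each member $y$ of the ensemble by a random $\tilde y$ whose expected loss is at most $\Lambda\eps$ for $z_0$ and for every $z\in S$ that is $\eps$-close to $y$. If there is no such $z$, any point of $B_\eps(z_0)$ will do. Otherwise let $a$ be one of them. The balls $B_\eps(a)$ and $B_\eps(z_0)$ each have weight above $1/2$, so they share a point $y'$. Let $\tilde y$ be the merge of $y$ and $y'$ with anchor $a$.

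Now draw $2^j$ independent members from $\eta$, replace them as above, and merge the results along a complete binary tree with anchor $z_0$. Condition on the draws. By induction, a node at height $i$ has expected loss at most $\Lambda^{i+1}\eps$ for $z_0$ and for every $z\in S$ that is $\eps$-close to a draw below it. By Markov's inequality, the root misses a given $B_{\beta\eps}(z)$, $z\in S$, with probability at most $2^{-2^j}+\Lambda^{j+1}/\beta$. This is at most $\delta$ for suitable $j$ and $\beta$ depending only on $C$ and $\delta$.

For (ii), take $a,y,y',\pi$ violating \eqref{eq:merge} with a large $C$, and let $\theta$ be the sum in parentheses there. Draw $z\sim\pi$. Set $(U,V)=(z,a)$ if $\ell(z,y)\le\ell(z,y')$, and $(U,V)=(a,z)$ otherwise. The hypotheses of Lemma~\ref{lem:odd} hold with $\rho>C\theta$, and we may choose $y''$ with $\rho'\le(1+1/C)\rho$. Take $\eps_0=(1+(|E|+2)/C)\rho$ and let $C\to\infty$.

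Finally, let $\ell$ be convex scalar. Lemma~\ref{lem:trim} gives $\bst(\alpha,0)\le\alpha/(2\alpha-1)$. In case (i), \eqref{eq:chain} then gives $\bst(\alpha,0)\le\frac32\bst(\alpha,\frac14)$. In case (ii), let $N=\lfloor\alpha/(2\alpha-1)\rfloor$. The lower bound is trivial for $N=1$, and otherwise follows from $\alpha\le\alpha_N$.
\end{proof}

\subsection{A Trichotomy for Conditional Density Estimation}

Let $f:(0,\infty)\to[0,\infty)$ be convex. We assume that, for some $s\ge1$,
\begin{equation}
\label{eq:power}
f(u)\asymp|u-1|^s\quad\text{on }[1/2,2],
\end{equation}
where $\asymp$ means equality up to positive constant factors. The same then holds on every compact subset of $(0,\infty)$. After adding a multiple of $u-1$, which leaves the divergence unchanged, \eqref{eq:power} holds for every generator with $0<f''(1)<\infty$ or with a corner at $1$.

Put $f(0)=\lim_{u\downarrow0}f(u)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. Define $\ell(x,y)=xf(y/x)$, with $\ell(0,y)=yf'(\infty)$ and $\ell(0,0)=0$. This function is jointly convex and positively homogeneous on $[0,\infty)^2$. The divergence of a prediction $q$ from a target $p$ is
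\[
D_f(p,q)=\ell^\oplus(p,q),\qquad p,q\in\Delta_d,\quad d\ge2 .
\]
Call $f$ \emph{moderate} if there is $K$ such that $f(2u)\le Kf(u)$ for $u\ge2$ and $f(u/2)\le Kf(u)$ for $u\le1/2$. In this subsection, $c$ and $C$ denote positive constants that depend only on $f$.

\begin{theorem}[$f$-divergence trichotomy]
\label{thm:f}
Assume \eqref{eq:power}.
\begin{enumerate}
\item Suppose $f$ is moderate and $\min\{f(0),f'(\infty)\}<\infty$. Then $D_f$ is $(\alpha,C,0)$-stable for every $\alpha>1/2$ at every tolerance $\eps\le c$. If $f'(\infty)<\infty$, this holds at every tolerance.
\item Suppose $f$ is moderate and $f(0)=f'(\infty)=\infty$. Then $D_f$ is $(\alpha,C/(2\alpha-1),0)$-stable for every $\alpha>1/2$ at every tolerance $\eps\le c(2\alpha-1)$. At no tolerance is it $(\alpha_N,\beta,\delta)$-stable with $\beta<N(1-2\delta)/(1-\delta)$.
\item Suppose $f$ is not moderate. Then for every $\alpha<1$ and $\eps>0$ there is $\delta>0$ such that $D_f$ is not $(\alpha,\beta,\delta)$-stable at tolerance $\eps$ for any $\beta$.
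\end{enumerate}
For every moderate $f$, the normalized coordinatewise median $Q(\frac12)/\|Q(\frac12)\|_1$ achieves the upper bound in (ii).
\end{theorem}

The table lists the usual examples. Its first three rows are the divergences studied by \citet{qian2026}, who measure Hellinger and $\KL$ on the square-root scale.

\begin{center}
\begin{tabular}{lll}
\toprule
Divergence & $f(u)$ & Optimal enlargement at level $\frac12+\gamma$\\
\midrule
Total variation & $|u-1|/2$ & $\Theta(1)$\\
Squared Hellinger & $(\sqrt u-1)^2/2$ & $\Theta(1)$\\
$\KL(p,q)$ & $u-1-\log u$ & $\Theta(1)$\\
$\KL(q,p)$ & $u\log u-u+1$ & $\Theta(1)$\\
$\chi^2$, either direction & $(u-1)^2$ or $(u-1)^2/u$ & $\Theta(1)$\\
Jeffreys & $(u-1)\log u$ & $\Theta(1/\gamma)$\\
Symmetric $\chi^2$ & $(u-1)^2(1+1/u)$ & $\Theta(1/\gamma)$\\
Exponential & $e^{u-1}-u$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

Some restriction on the tolerance is necessary. Under reverse $\KL$, the uniform distribution on $[d]\setminus\{i\}$ is $\log(d-1)$-close to $d-1$ of the $d$ point masses, yet no prediction has finite loss for all $i$. Theorem~\ref{thm:threshold} remains true, with the same proof, if Definitions~\ref{def:stable} and~\ref{def:kappa} both refer only to sufficiently small $\eps$. In that sense $\kappa=2$ for moderate $f$ and $\kappa=\infty$ otherwise.

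The upper bounds aggregate in the positive orthant and then normalize. Moderation controls the cost of normalizing.

\begin{lemma}[Normalization]
\label{lem:normalize}
Let $f$ be moderate, $p\in\Delta_d$ and $m\in[0,\infty)^d$. If $\ell^\oplus(p,m)\le c$, then $m\ne0$ and $D_f(p,m/\|m\|_1)\le C\ell^\oplus(p,m)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:normalize}]
Let $t=\|m\|_1$. Since $\ell$ is subadditive, $f(t)=\ell(1,t)\le\ell^\oplus(p,m)$. Taking $c<\min\{f(1/2),f(2)\}$ forces $t\in[1/2,2]$, and then $f(1/t)\le Cf(t)$ by \eqref{eq:power}. We claim that
\[
f(uv)\le C\bigl(f(u)+f(v)\bigr)\qquad\text{for }u\ge0,\ v\in[1/2,2].
\]
For $u\in[1/4,4]$ this follows from \eqref{eq:power} and $|uv-1|\le2|u-1|+|v-1|$. For $u>4$ we have $f(uv)\le f(2u)\le Kf(u)$. For $u<1/4$ we have $f(uv)\le f(u/2)\le Kf(u)$. Apply the claim with $u=m_j/p_j$ and $v=1/t$, multiply by $p_j$, and sum. On coordinates with $p_j=0$, normalization at most doubles the loss.
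\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Lemmas~\ref{lem:trim} and~\ref{lem:normalize} give the statement about the normalized median, and hence the upper bound in (ii).

\medskip\noindent\textbf{Step 1: part (i) at small tolerances.}
Let $\sigma(x,y)=|x^{1/s}-y^{1/s}|^s$, so that $(\sigma^\oplus)^{1/s}$ is a metric. The function $|u^{1/s}-1|^s$ is comparable to $1$ on $[0,1/2]$, to $f$ on $[1/2,2]$, and to $u$ on $[2,\infty)$. Convexity of $f$ therefore gives $\sigma\le C\ell$ everywhere. It also gives $\ell(x,y)\le C\sigma(x,y)$ for $y\ge x$ if $f'(\infty)<\infty$, and for $y\le x$ if $f(0)<\infty$.

Let $\eta$ witness $\cov_\eps(S)>1/2$, and put $r=(C\eps)^{1/s}$, so that $\eps$-close pairs are within metric distance $r$. Choose a member $q^0$ of the ensemble with more than half of the weight within distance $2r$ of it. Any member that is $\eps$-close to a target in $S$ qualifies. Two majorities intersect, so each $p\in S$ is within $3r$ of $q^0$, and all of $B_\eps(p)$ is within $4r$ of $q^0$. Replace every member farther than $4r$ from $q^0$ by $q^0$. For each $p\in S$, the new ensemble $\tilde\eta$ lies within $7r$ of $p$ and dominates a measure $\eta'$ of mass $1/2$ on $B_\eps(p)$.

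Suppose $f'(\infty)<\infty$, and let $m$ be the coordinatewise $3/4$-quantile of $\tilde\eta$. If $m_j\le p_j$, we use $\eta'\{q:q_j\le m_j\}\ge1/4$. If $m_j>p_j$, we use $\tilde\eta\{q:q_j\ge m_j\}\ge1/4$ and $\ell(p_j,m_j)\le C\sigma(p_j,m_j)$. In both cases,
\[
\ell(p_j,m_j)\le4\int\ell(p_j,q_j)\,d\eta'(q)+4C\int\sigma(p_j,q_j)\,d\tilde\eta(q).
\]
Summing gives $\ell^\oplus(p,m)\le2\eps+4C(7r)^s=O(\eps)$, and Lemma~\ref{lem:normalize} finishes the argument. If $f(0)<\infty$, use the $1/4$-quantile and exchange the two cases.

\medskip\noindent\textbf{Step 2: part (i) at large tolerances.}
Let $f'(\infty)<\infty$ and $\eps>c$, and output the mean $\bar q$ of $\eta$. For $p\in S$, let $q'$ be the mean of $\eta$ conditioned on $B_\eps(p)$. Then $\bar q\ge q'/2$ and $D_f(p,q')\le\eps$. Considering $u<1/4$, $u\in[1/4,1]$ and $u>1$ separately shows that
\[
f(u)\le Kf(u')+f(1/4)+f'(\infty)u\qquad\text{whenever }u\ge u'/2 .
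\]
Hence $D_f(p,\bar q)\le K\eps+f(1/4)+f'(\infty)\le C\eps$.

\medskip\noindent\textbf{Step 3: the lower bound in (ii).}
For $v\in(0,1]$, let $\psi(v)=\min_g\{\ell(1,g)+\ell(v,g)\}$, where the minimum is attained in $[v,1]$. The function $\psi$ is convex and nonnegative with $\psi(1)=0$, so it is nonincreasing. For $v<t<1$ we have $\psi(v)\ge\min\{f(t),vf(t/v)\}$. Since $f(0)=f'(\infty)=\infty$, it follows that $\psi(v)\to\infty$ as $v\downarrow0$.

Take $0<v<a<1$ and apply Lemma~\ref{lem:odd} with $U=1$, $V=v$ and $y=1$. Let $y'$ minimize $\ell(a,\cdot)+\ell(v,\cdot)$, and let $y''$ attain $\psi(v)$. Then $\rho=\rho'=\psi(v)$. By homogeneity, $\ell(a,y')+\ell(v,y')=a\psi(v/a)\le a\rho$, so we may take $\theta=\ell(a,1)+a\rho$ and $\eps_0=\rho+|E|\theta+1$. All entries in the construction lie in $(0,1]$.

Fix any $\eps>0$. Let $C_1$ be a Lipschitz constant of $f$ on $[1/2,2]$. Send each vector $w$ of the construction to
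\[
(\lambda w,\ 1-\lambda\|w\|_1),\qquad\lambda=\frac{\eps}{M(\eps_0+C_1|E|)} .
\]
When $\rho$ is large, $\lambda|E|M\le1/2$. The images are then probability vectors, and their last coordinate adds at most $C_1\lambda|E|M$ to any loss between them. So the image of $S$ has coverage at least $\alpha_N$ at radius $\eps$. Dropping the last coordinate and using homogeneity, it has coverage below $1-\delta$ at radius $\lambda Mr$. The ratio of the two radii is $r/(\eps_0+C_1|E|)$. Letting $v\downarrow0$ and then $a\downarrow0$ gives $(\eps_0+C_1|E|)/\rho\to1$. The ratio can thus be made arbitrarily close to $N(1-2\delta)/(1-\delta)$.

\medskip\noindent\textbf{Step 4: the construction for (iii).}
Choose $k\ge2$ with $k/(k+1)\ge\alpha$. Set $\omega=1$ if moderation fails at infinity, in which case $f'(\infty)=\infty$. Otherwise it fails at zero, so that $f(0)=\infty$, and we set $\omega=-1$. Choose $\tau\in(0,1/(2k))$ such that $f(1+\omega k\tau)$ and $f(1-\omega\tau)$ are at most $\eps/4$. We show that $\delta=\tau/(4(k+1))$ works for every $\beta$.

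Fix $\beta$ and put $\vartheta=(1-\omega\tau/2)/(1-\omega\tau)$. There is a sequence of values $u$ with $u^\omega\to\infty$ along which $f(\vartheta u)/f(u)\to\infty$. Otherwise, finitely many iterations would give moderation at that end. Along this sequence, define
\[
x=\frac{1-\omega\tau}{u},\qquad\lambda\in\mathbb Q\ \text{ with }\ \frac\eps4\le\lambda xf(u)\le\frac\eps2,\qquad w=\frac{1-\lambda x}{1-\lambda}.
\]
Both $f(u)$ and $xf(u)$ tend to infinity, so $\lambda x\to0$, $\lambda\to0$ and $w\to1$. Fix $u$ far enough along the sequence that $u^\omega>2$, $f(\vartheta u)>4\beta f(u)$, $\lambda<1/(k+1)$ and $0<w\le2$, and that $\ell(w,1+\omega k\tau)$ and $\ell(w,1-\omega\tau)$ are at most $\eps/2$.

Take $d$ large with $\lambda d$ and $d/(k+1)$ integers, and split $[d]$ into equal blocks $I_0,\dots,I_k$. We describe distributions by their densities relative to the uniform distribution, so that $D_f(p,q)=\frac1d\sum_j\ell(p_j,q_j)$. Let $q^t$ equal $1+\omega k\tau$ on $I_t$ and $1-\omega\tau$ elsewhere. For each set $R$ of size $\lambda d$ inside a block $I_i$, let $p^R$ equal $x$ on $R$ and $w$ elsewhere. For $t\ne i$,
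\[
D_f(p^R,q^t)\le\lambda xf(u)+\eps/2\le\eps .
\]
The set $S$ of these targets therefore has $\cov_\eps(S)\ge k/(k+1)\ge\alpha$.

\medskip\noindent\textbf{Step 5: no prediction serves these targets.}
Let $g$ be any density, and write $g_R$ for its average on $R$. If $\omega(g_R-1)\ge-\tau/2$, then convexity gives
\begin{equation}
\label{eq:violate}
D_f(p^R,g)\ge\lambda xf(g_R/x)\ge\lambda xf(\vartheta u)>\beta\eps .
\end{equation}
Since $g$ has average $1$, some block $I$ satisfies $\omega(g_I-1)\ge0$. Let $R$ be a uniform subset of $I$ of size $\lambda d$. If $\omega=-1$, Markov's inequality gives $g_R\le1+\tau/2$, and hence \eqref{eq:violate}, with probability at least $\tau/3$.

Let $\omega=1$. We may assume that $g$ is $\beta\eps$-close to some $p\in S$. The density $p$ is at most $2$, and $f(t)/t$ increases to infinity on $[1,\infty)$. For a large $H\ge2$ that does not depend on $d$ or $g$, we obtain
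\[
\frac1d\sum_{j:g_j>H}g_j\le\beta\eps\,\frac{H/2}{f(H/2)}\le\frac{\tau}{4(k+1)} .
\]
So $g\mathbf 1\{g\le H\}$ has average at least $1-\tau/4$ on $I$. Its average on $R$ has variance at most $H^2/(\lambda d)$. For large $d$, Chebyshev's inequality gives $g_R\ge1-\tau/2$, and hence \eqref{eq:violate}, with probability at least $1/2$.

In both cases, every $g$ misses a uniformly random target in $S$ with probability at least $\tau/(3(k+1))>\delta$. By \eqref{eq:cov}, $\cov_{\beta\eps}(S)<1-\delta$.
\end{proof}

\subsection{The Boosting Number of a Bregman Divergence}

Let $\phi$ be convex and differentiable on a relatively open convex subset $\Omega$ of a Euclidean space, and let
\[
D_\phi(z,y)=\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle,\qquad z,y\in\Omega .
\]
On the simplex, these are the excess risks of smooth proper losses. For a finitely supported $\pi$ with mean $\bar\pi$, the \emph{Jensen gap} is $J(\pi)=\En_\pi\phi-\phi(\bar\pi)$. We write $J(z_0,\dots,z_k)$ for the gap under equal weights, and $z_{-i}$ for the tuple with $z_i$ removed.

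\begin{theorem}[Bregman criterion]
\label{thm:bregman}
For $k\ge1$, the following are equivalent.
\begin{enumerate}
\item $\kappa\le k$.
\item There is $C$ such that $J(z_0,\dots,z_k)\le C\max_iJ(z_{-i})$ for all $z_0,\dots,z_k\in\Omega$.
\item $b_k(0)<\infty$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:price}, this shows that whenever a Bregman divergence can be boosted, an enlargement polylogarithmic in $1/\delta$ suffices.

\begin{proof}[Proof of Theorem~\ref{thm:bregman}]
We use two standard identities \citep{banerjee2005,nock2005}, for finite $S$:
\begin{equation}
\label{eq:bregman}
\En_\pi D_\phi(z,y)=J(\pi)+D_\phi(\bar\pi,y),\qquad\min_y\max_{z\in S}D_\phi(z,y)=\max_{\pi\text{ on }S}J(\pi).
\end{equation}
The first follows by expansion and implies ``$\ge$'' in the second. For ``$\le$'', the derivative of $J$ at a maximizer $\pi$, toward the point mass at $z\in S$, is $D_\phi(z,\bar\pi)-J(\pi)\le0$.

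Assume (i), and fix a finite $b>b_k(1/(k+2))$. Given $z_0,\dots,z_k$, take $\eps>k\max_iJ(z_{-i})$ and let $y_i$ be the mean of $z_{-i}$. Then $D_\phi(z_j,y_i)\le kJ(z_{-i})<\eps$ for $j\ne i$. By the choice of $b$ and a union bound, some prediction is $b\eps$-close to all $z_j$. By \eqref{eq:bregman}, $J(z_0,\dots,z_k)\le b\eps$, which proves (ii).

Assume (ii), and take $y_0,\dots,y_k$ and $S$ as in Definition~\ref{def:kappa}. Partition $S$ into sets $S_i$ whose members are $\eps$-close to every $y_j$ with $j\ne i$. Write a distribution on $S$ as $\pi=\sum_i\lambda_i\pi_i$, with $\pi_i$ supported on $S_i$. If some $\lambda_i=0$, then $y_i$ is $\eps$-close to the whole support, so $J(\pi)\le\eps$. Otherwise let $z_i$ be the mean of $\pi_i$, and let $\bar z$ be the average of the $z_i$. We have $J(\pi_i)\le\eps$ by \eqref{eq:bregman}. Convexity in the first argument gives $D_\phi(z_i,y_j)\le\eps$ for $i\ne j$, so $J(z_{-j})\le\eps$. Therefore
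\[
J(\pi)\le\En_\pi D_\phi(z,\bar z)=\sum_i\lambda_i\bigl(J(\pi_i)+D_\phi(z_i,\bar z)\bigr)\le\eps+(k+1)J(z_0,\dots,z_k)\le(1+(k+1)C)\eps .
\]
The second identity in \eqref{eq:bregman} yields $b_k(0)\le1+(k+1)C$. Finally, (iii) implies (i) by definition.
\end{proof}

Every threshold $1-1/d$ with $d\ge2$ is attained by a familiar loss. The multiclass exponential loss of \citet{zhu2009} charges $e^{-v_j}$ for class $j$, after rescaling the scores $v$, which sum to zero. Its Bayes risk is $d(z_1\cdots z_d)^{1/d}$, and its excess risk is $d$ times the following divergence.

\begin{corollary}[Multiclass exponential loss]
\label{cor:exp}
Let $d\ge2$ and $\phi(z)=-(z_1\cdots z_d)^{1/d}$ on the interior of $\Delta_d$. Then $\kappa=d$, and $\bst(\alpha,0)=1$ for every $\alpha>1-1/d$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $d$ points approach the $d$ vertices. Their Jensen gap tends to $1/d$, while the gap of any $d-1$ of them tends to $0$. Theorem~\ref{thm:bregman} gives $\kappa>d-1$.

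Conversely, let $\cov_\eps(S)>1-1/d$. By a union bound, any $d$ targets in $S$ have a common $\eps$-close prediction. With the mean fixed, maximizing $J$ is a linear program with $d$ equality constraints, so $J$ has a maximizer with at most $d$ atoms. By \eqref{eq:bregman}, $\max_\pi J(\pi)\le\eps$, and one prediction is $\eps$-close to all of $S$. Hence $\bst(\alpha,0)=1$, and $\kappa\le d$ by Theorem~\ref{thm:threshold}.
\end{proof}

\section{Conclusion}

The accuracy from which a loss can be boosted is governed by a single number $\kappa$, defined through ensembles of $\kappa+1$ predictions. For Bregman divergences, an inequality on the generator determines this number. For sums of convex scalar losses and for $f$-divergences, we also found the order of the optimal enlargement, with explicit rules and with lower bounds against all learners.

Three questions remain. The trichotomy assumes \eqref{eq:power}, which excludes generators that are flat near $1$, such as hockey-stick divergences. For $\kappa\ge3$, we do not know whether the general dependence on the edge can be reduced from quasipolynomial to polynomial. We also do not know whether a Bregman divergence with finite $\kappa$ can require an enlargement that grows as $\delta\downarrow0$, when the dimension is unbounded.

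\begin{thebibliography}{99}
\small
\bibitem[Allouah et~al.(2023)]{allouah2023}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In \emph{AISTATS}, 2023.

\bibitem[Baker and Pixley(1975)]{baker1975}
K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143, 1975.

\bibitem[Banerjee et~al.(2005)]{banerjee2005}
A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh. Clustering with Bregman divergences. \emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem[Bressan et~al.(2025)]{bressan2025}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Of dice and games: A theory of generalized boosting. In \emph{COLT}, 2025.

\bibitem[Bressan et~al.(2026)]{bressan2026}
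M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

\bibitem[Brukhim et~al.(2023)]{brukhim2023}
N.~Brukhim, A.~Daniely, Y.~Mansour, and S.~Moran. Multiclass boosting: Simple and intuitive weak learning criteria. In \emph{NeurIPS}, 2023.

\bibitem[Cohen et~al.(2013)]{cohen2013}
G.~Cohen, I.~Damg{\aa}rd, Y.~Ishai, J.~K\"olker, P.~B. Miltersen, R.~Raz, and R.~D. Rothblum. Efficient multiparty protocols via log-depth threshold formulae. In \emph{CRYPTO}, 2013.

\bibitem[Freund and Schapire(1997)]{freund1997}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Hanneke et~al.(2019)]{hanneke2019}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Sample compression for real-valued learners. In \emph{ALT}, 2019.

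\bibitem[Hsu and Sabato(2016)]{hsu2016}
D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[K\'egl(2003)]{kegl2003}
B.~K\'egl. Robust regression by boosting the median. In \emph{COLT}, 2003.

\bibitem[Kozachinskiy and Podolskii(2020)]{kozachinskiy2020}
A.~Kozachinskiy and V.~Podolskii. Multiparty Karchmer--Wigderson games and threshold circuits. In \emph{CCC}, 2020. arXiv:2002.07444.

\bibitem[Lehner and Verret(2020)]{lehner2020}
F.~Lehner and G.~Verret. Counterexamples to ``A conjecture on induced subgraphs of Cayley graphs''. \emph{Ars Mathematica Contemporanea}, 19, 2020.

\bibitem[Minsker(2015)]{minsker2015}
S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21, 2015.

\bibitem[Naor and Wool(1998)]{naor1998}
M.~Naor and A.~Wool. The load, capacity, and availability of quorum systems. \emph{SIAM Journal on Computing}, 27, 1998.

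\bibitem[Nock and Nielsen(2005)]{nock2005}
R.~Nock and F.~Nielsen. Fitting the smallest enclosing Bregman ball. In \emph{ECML}, 2005.

\bibitem[Qian and Ge(2026)]{qian2026}
J.~Qian and S.~Ge. $(\alpha,\beta)$-stability for boosting vector-valued prediction. arXiv:2602.18866, 2026.

\bibitem[Schapire(1990)]{schapire1990}
R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.

\bibitem[Valiant(1984)]{valiant1984}
L.~G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 5, 1984.

\bibitem[Zhu et~al.(2009)]{zhu2009}
J.~Zhu, H.~Zou, S.~Rosset, and T.~Hastie. Multi-class AdaBoost. \emph{Statistics and Its Interface}, 2, 2009.
\end{thebibliography}

\appendix
\section{Technical Lemma}

\begin{lemma}[From finite target sets to rules]
\label{lem:compact}
A regular loss is $(\alpha,\beta,\delta)$-stable at tolerance $\eps$ if and only if it has an $(\alpha,\beta,\delta)$-rule at that tolerance. If $\delta=0$, the rule can be chosen to output point masses.
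\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
By the second expression in \eqref{eq:cov}, coverage is unchanged if ensembles are replaced by Borel probability measures. A rule therefore implies stability.

Conversely, fix $\nu$ and let $S_\nu=\{z:\nu(B_\eps(z))\ge\alpha\}$. The subprobability measures on $\cY$ form a compact set in the vague topology. Since balls are compact, the sets $\{\mu:\mu(B_{\beta\eps}(z))\ge1-\delta\}$, $z\in S_\nu$, are closed. Stability gives them the finite intersection property, so they have a common element. Place its missing mass at any point, and call the result $\Agg(\nu)$. If $\delta=0$, the compact balls $B_{\beta\eps}(z)$, $z\in S_\nu$, themselves have the finite intersection property, and we output a common point.
\end{proof}

\end{document}
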